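# The exact complexity of higher order corrector-predictor methods in a wide neighborhood of the central path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider interior point methods that move along Taylor arcs of fixed order in the $\mathcal N_\infty^-$ neighborhood, with a centering parameter bounded away from one. We show that their known iteration bounds are attained on linear programs with at most four equality constraints. In the lower bounds the number $n$ of variables is large, and the duality gap is to be reduced by the factor $\exp(-L)$, where $1\le L\le n^{1/5}$. First order methods can need $\Omega(nL)$ steps from a point on the central path, whatever the step-lengths. For every fixed pair of orders, Potra's corrector-predictor algorithm with exact line searches needs $\Omega(n^{1/2+\upsilon}L)$ iterations from a suitable point of the neighborhood, where $\upsilon$ is the exponent in his upper bound. Likewise, the longest-step method of order $m$ needs $\Omega(n^{1/2+1/(2m)}L)$ iterations. For odd orders no other line search improves these exponents. For even $m$, steps of prescribed length achieve $O(n^{1/2+1/(2m+2)}L)$ on every monotone linear complementarity problem, from any point of the neighborhood.

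**Key words.** linear programming, linear complementarity problem, interior-point algorithm, large neighborhood, higher order method, lower bound

## 1. Introduction

A primal-dual path-following method keeps its iterates in a neighborhood of the central path. In a small neighborhood, $O(\sqrt nL)$ Newton steps reduce the duality gap by the factor $\exp(-L)$. Throughout this paper $L$ has this meaning, and is not the bit-length of the data. For the classical long-step method, which uses the wide neighborhood $\mathcal N_\infty^-$ and a centering parameter independent of $n$, the known bound is only $O(nL)$ [7, 8, 15]. Since long steps work better in practice, one may suspect that the extra factor $\sqrt n$ comes from the analysis.

Higher order methods reduce this factor [5, 9, 16]. If the Newton direction is replaced by a Taylor arc of order $m$, the bound becomes $O(n^{1/2+1/(2m)}L)$. Potra [12] combined a corrector of order $m_c$ with a predictor of order $m_p$ and proved the bound $O(n^{1/2+\upsilon}L)$, where

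$$\upsilon=\min\left\{\frac1{2m_c},\ \frac{m_c+1}{2m_c(m_p+1)}\right\}.\tag{1}$$

Such bounds allow for the possibility that, at almost every iteration, a fixed fraction of the truncation error of the arc falls with the wrong sign on a coordinate at the boundary of the neighborhood. Better bounds are known for other search directions and recentering procedures [1, 11, 17], but they do not tell whether this possibility is real.

The lower bounds known to us do not decide the question either. Todd and Ye [14] proved that a class of long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations. Redundant Klee–Minty cubes give bounds close to $\sqrt n$ in small neighborhoods [3, 10]. The exponential bounds of [2] hold in wide neighborhoods, but with exponentially large $L$. An argument that uses only the shape of the neighborhood cannot give more than $\sqrt nL$, because that many segments always suffice to traverse it.

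We prove that the pessimistic upper bounds describe the true worst case. In the following summary the orders and the neighborhood are fixed, and the centering parameters are bounded away from one. In the lower bounds $n$ is large and $1\le L\le n^{1/5}$.

- On a linear program with three equality constraints, every first order method needs $\Omega(nL)$ steps from a certain point of the central path, regardless of its line search (Theorem 1). Thus the classical long-step bound is sharp.
- On a linear program with four equality constraints, Algorithm 1 of [12] needs $\Omega(n^{1/2+\upsilon}L)$ iterations from a certain boundary point of the neighborhood. Thus both branches of (1) are sharp, and no fixed orders give $O(\sqrt nL)$. The bound for the longest-step method of order $m$ is sharp too (Theorem 2).
- For odd orders, $\Omega(n^{1/2+\upsilon})$ steps can be necessary to halve the gap, regardless of the line search (Theorem 3).
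- For even $m$, prescribed step-lengths give $O(n^{1/2+1/(2m+2)}L)$ (Theorem 4). For second order arcs, the longest step therefore has worst case $\Theta(n^{3/4}L)$, while prescribed steps give $O(n^{2/3}L)$.

Our linear programs contain one or two variables that oscillate about $\sqrt n$ times whenever the gap is halved. These variables receive a fixed share of the truncation error at each step. We can prescribe the shape of the oscillation, and so control the sign of the error at any fixed order. Two ingredients are borrowed. Polygonal approximation of a smooth curve was used by Powell [13] in a lower bound for Karmarkar's algorithm. Repeating a constraint in order to steer the central path is the device of [3].

Operations and inequalities on vectors are component-wise, and $e$ is the vector of ones. The letters $c,C$ denote positive constants, independent of $n$ and $L$, which may change from line to line.

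## 2. Higher order steps in the wide neighborhood

The horizontal linear complementarity problem (HLCP) asks for $z=(x,s)\in\mathbb R^{2n}$ with

$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0 ,$$

where $Q,R\in\mathbb R^{n\times n}$. It is monotone if $Qu+Rv=0$ implies $u^Tv\ge0$. The optimality conditions of a linear program (LP) have this form, with $u^Tv=0$. A point is strictly feasible if $Qx+Rs=b$ and $x,s>0$. For such a point let

$$\mu=x^Ts/n,\qquad p=xs/\mu .$$

We call the components of $p$ the *products*. For fixed $0<\beta<1$, the wide neighborhood $\mathcal D(\beta)=\mathcal N_\infty^-(1-\beta)$ consists of the strictly feasible points with $p\ge\beta e$.

Given an order $m\ge1$ and a centering parameter $\gamma\in[0,1)$, define directions by $Qu^i+Rv^i=0$ and

$$su^1+xv^1=\gamma\mu e-xs,\qquad su^i+xv^i=-\sum_{j=1}^{i-1}u^jv^{i-j}\quad(i\ge2).\tag{2}$$

A *step of order $m$* and length $\theta\ge0$ leads to $z(\theta)=z+\sum_{i=1}^m\theta^i(u^i,v^i)$. This is the Taylor polynomial of the feasible curve $\tilde z(\theta)$ through $z$ on which $\tilde x\tilde s=(1-\theta)xs+\gamma\theta\mu e$. We have

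$$x(\theta)s(\theta)=(1-\theta)xs+\gamma\theta\mu e+xs\,r,\qquad r=\sum_{j,k\le m<j+k}\frac{u^j}{x}\frac{v^k}{s}\,\theta^{j+k},\tag{3}$$

and we call $r$ the *remainder*. For an LP it follows that

$$\mu(\theta)=(1-(1-\gamma)\theta)\mu,\qquad p(\theta)=p+\frac{\gamma\theta(e-p)+p\,r}{1-(1-\gamma)\theta}.\tag{4}$$

Fix $0<\underline\gamma<\overline\gamma<1$. For an LP, Algorithm 1 of [12] takes the following form.

**Algorithm CP**

Given $m_c,m_p\ge1$ and $z^0\in\mathcal D(\beta)$, repeat:

1. *(corrector)* Choose $\gamma\in[\underline\gamma,\overline\gamma]$. Take the step of order $m_c$ that maximizes $\min_ip_i(\theta)$ over the largest interval $[0,\theta_0)$ on which $z(\theta)>0$.
2. *(predictor)* Take the longest step of order $m_p$, with $\gamma=0$, whose arc stays in $\mathcal D(\beta)$.

The second algorithm is the classical long-step method when $m=1$, and a method of the type studied in [5] when $m>1$.

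**Algorithm LS**

Given $m\ge1$ and $z^0\in\mathcal D(\beta)$, repeat: choose $\gamma\in[\underline\gamma,\overline\gamma]$ and take the longest step of order $m$ whose arc stays in $\mathcal D(\beta)$.

For a monotone HLCP and $z\in\mathcal D(\beta)$, Proposition 3 of [12] gives

$$\|xs\,r\|_2\le C\mu(\sqrt n\,\theta)^{m+1},\qquad 0\le\theta\le\beta/(2\sqrt n),\tag{5}$$

where $C$ depends only on $\beta$ and $m$. By (4) and (5), Algorithm LS needs $O(n^{1/2+1/(2m)}L)$ iterations. By Theorem 1 of [12], Algorithm CP needs $O(n^{1/2+\upsilon}L)$ iterations.

## 3. A family of linear programs

Let $W$ be a positive integer, let $h$ be a constant multiple of $n^{-1/2}$, and let $1\le L\le n^{1/5}$. Define the *nodes*

$$a_j=\exp(-ht_j),\qquad t_j=j/W,\qquad j=0,\dots,J=\lceil W(L+3)/h\rceil .$$

Given coefficients $\varphi_{lj}$, consider the problem

$$\begin{aligned}\min\ &\sum_ja_j^2\xi_j\\ \text{s.t. }&\sum_j\xi_j=1,\qquad 2\sum_ja_j\xi_j=\sum_{i=1}^Nw_i,\qquad \sum_j\varphi_{lj}\xi_j=X_l,\qquad \xi,w,X\ge0 .\end{aligned}\tag{6}$$

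The index $l$ takes one or two values. We call the $X_l$ *sentinels* and the $w_i$ *ballast* variables. The number $N$ is chosen so that there are $n$ variables in all. Note that $J/n\to0$ for fixed $W$.

The dual slacks are parametrized by real numbers $y,\zeta,S_l$. Each $w_i$ has slack $y$, the sentinel $X_l$ has slack $S_l$, and $\xi_j$ has slack

$$\eta_j=(a_j-y)^2+\zeta-\sum_l\varphi_{lj}S_l .\tag{7}$$

For a strictly feasible point define

$$t=-\frac{\log y}{h},\qquad d_j=\frac{y-a_j}{hy}=\frac{1-\exp(-h(t_j-t))}{h},\qquad \kappa=\frac{n\mu}{2y^2}.$$

We call $t$ the *phase*. The probability vector $\xi$ will be concentrated on the nodes with $t_j$ near $t$, so that $X_l$ reads off the coefficients $\varphi_{lj}$ as the phase advances.

From the definition of $d_j$,

$$|d_j|\ge\tfrac12\min\{|t_j-t|,\,1/h\}.\tag{8}$$

Hence, for large $n$ and $T\ge1$, with an absolute constant $C$,

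$$\frac1W\sum_j\frac1{1+|d_j|}\le C(L+\log n),\qquad \frac1W\sum_{|t_j-t|\ge T}\frac1{d_j^2}\le C\Big(\frac1T+hL\Big).\tag{9}$$

The constraints give $y\sum_iw_i=2y^2(1-h\sum_jd_j\xi_j)$. If the products of the nodes and sentinels are at most $2$, the left side equals $n\mu(1-O(J/n))$. In that case

$$\kappa\,(1-O(J/n))=1-h\sum_jd_j\xi_j .\tag{10}$$

## 4. First order methods

In this section there is one sentinel $X$, with slack $S$. We take

$$W=1,\qquad h=K/\sqrt n,\qquad \varphi_j=2+(-1)^j,\qquad \delta=(L+\log n)/\sqrt n,$$

where $K$ is a large absolute constant. Then $1\le X\le3$ at every feasible point.

**Lemma 1.** *Let $n$ be large. Every strictly feasible point with $p\le2e$ and $a_J\le y\le1$ satisfies $\kappa=1+O(\delta)$. If moreover $y=a_i$ for some $i$, then $|X-\varphi_i|\le1/2$.*

*Proof.* Let $a_i$ be the largest node not exceeding $y$, so that $0\le d_i\le1$. Since $S\le2\mu$, equation (7) gives

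$$\eta_j>\eta_j-\eta_i\ge(hy)^2(d_j^2-d_i^2)-4\mu .$$

Multiplying by $\xi_j\le1$ and using $\xi_j\eta_j\le2\mu$, we get

$$\xi_j(d_j^2-d_i^2)\le 6\mu/(hy)^2=12\kappa/K^2 .\tag{11}$$

Thus $\xi_j|d_j|\le16\kappa/(K^2|d_j|)$ whenever $|d_j|\ge2$. By (9), $h\sum_j\xi_j|d_j|=O((1+\kappa)\delta)$, and (10) yields $\kappa=1+O(\delta)$.

If $y=a_i$, then $d_i=0$. Now (9) and (11) give $\sum_{j\ne i}\xi_j\le C/K^2\le1/4$, which proves the second assertion. ∎

**Theorem 1.** *Fix $\beta,\overline\gamma\in(0,1)$. There is $c>0$ with the following property. For all large $n$ and $1\le L\le n^{1/5}$, there are an LP with $n$ variables and three equality constraints, and a point $z^0$ on its central path, such that any sequence of first order steps from $z^0$, with centering parameters in $[0,\overline\gamma]$ and iterates in $\mathcal D(\beta)$, needs at least $cnL$ steps to reduce the duality gap by the factor $\exp(-L)$.*

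*Proof.* Problem (6) and its dual are strictly feasible. On the central path $2y\sum_ja_j\xi_j=N\mu$, so $y$ takes all positive values. Let $z^0$ be a central point with $y=1/2$, and let $\mu_0$ be its normalized gap. Join the iterates by segments, up to the first iterate with $\mu\le\exp(-L)\mu_0$.

In a first order step, the relative changes $\alpha_i=\theta u_i^1/x_i$ and $\theta v_i^1/s_i$ have sum $\rho_i=\theta(\gamma/p_i-1)$. Hence

$$\frac{p_i(\theta)}{p_i}=\frac{1+\rho_i+\rho_i\alpha_i-\alpha_i^2}{1-(1-\gamma)\theta}\le\frac{(1+\rho_i/2)^2}{1-(1-\gamma)\theta},\qquad|\rho_i|\le\theta/\beta .\tag{12}$$

**Lemma 1 applies on the whole polygon.** Let $\Pi$ be the maximal initial part of the polygon on which

$$p\le2e,\qquad a_J\le y\le1,\qquad \mu\ge\exp(-L-1)\mu_0 .$$

It suffices to show that these inequalities are strict on $\Pi$. By Lemma 1, $y=\frac12\sqrt{\mu/\mu_0}\,(1+O(\delta))$ on $\Pi$, so $a_J<y<1$.

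Along a segment both $y$ and $X$ are affine. When $y$ passes consecutive nodes, $X$ is alternately at least $5/2$ and at most $3/2$. Therefore the part of a segment that lies in $\Pi$ cannot pass three nodes. Along that part $\log y$ changes by at most $3h$, so $\log\mu$ changes by $O(\delta)$, and $\theta=O(\delta)$. In particular $\mu>\exp(-L-1)\mu_0$ on $\Pi$.

By (12), a product smaller than one becomes at most $1+O(\delta)$ in such a step. If $p_i\ge1$, then $-\theta\le\rho_i\le-(1-\gamma)\theta$, and (12) shows that $p_i$ grows at most by the factor $1+\theta^2$. Since $\sum\theta^2=O(\delta L)\to0$, we have $p<2e$ on $\Pi$. Thus $\Pi$ is the whole polygon.

**Counting the steps.** Suppose there are $k$ steps, and let $\alpha^{(1)},\dots,\alpha^{(k)}$ be the relative changes of $X$. The variable $y$ passes at least $L/(3h)$ consecutive nodes. Hence the total variation of $X$ is at least $L/(4h)$, and

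$$\sum_{\nu=1}^k|\alpha^{(\nu)}|\ge L/(12h).$$

Take logarithms in the equality in (12) for the sentinel and sum over the steps. Its product starts at $1$ and ends at no less than $\beta$. Moreover $|\alpha^{(\nu)}|\le2$ and $(1-\overline\gamma)\sum\theta\le L+1$. We obtain

$$\sum_{\nu=1}^k(\alpha^{(\nu)})^2\le\log\frac1\beta+\Big(1+\frac3{\beta(1-\overline\gamma)}\Big)(L+1)\le CL .$$

The Cauchy–Schwarz inequality gives $k\ge cL/h^2=cnL/K^2$. ∎

## 5. Prescribing the remainder of a higher order step

For $m>1$ the leading part of the remainder has no fixed sign, and we must control the derivatives of the sentinels. We use densely spaced nodes, for which $\xi$ approximates a Poisson kernel.

There are now two sentinels, $l\in\{A,B\}$. Let $\psi_A,\psi_B$ be smooth positive functions with a common period, called the *profiles*. We take $W$ large and

$$h=\sqrt{2\pi W/n},\qquad \varphi_{lj}=\varphi_l(t_j),$$

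where the functions $\varphi_l$ are chosen below. Steps are measured by

$$\tau=(1-\gamma)\theta/(2h),\qquad\text{so that}\quad\mu(\theta)=(1-2h\tau)\mu ,$$

and remainders are regarded as polynomials in $\tau$. The remainder associated with a profile $\psi$ is

$$r_m[\psi](t,\tau)=\Big(\sum_{k=0}^m\frac{\psi^{(k)}(t)}{k!}\tau^k\Big)\Big(\sum_{k=0}^m\frac{(1/\psi)^{(k)}(t)}{k!}\tau^k\Big)-1 .$$

Like $r$, it contains only the powers $\tau^{m+1},\dots,\tau^{2m}$.

Put $\omega=\zeta/(hy)^2$. In what follows the subscript $j$ refers to a node and $l$ to a sentinel. A strictly feasible point is *regular* if its ballast variables are equal and

$$|p_j-1|\le W^{-1/2},\qquad \beta/2\le p_l\le2,\tag{13}$$

$$\tfrac12\le\kappa,\omega\le2,\qquad X_l\ge\tfrac12\min\psi_l,\qquad \exp(-L-2)\le y\le\tfrac12 .\tag{14}$$

Since the products have mean one, (13) forces the ballast products to be $1+O(J/n)$.

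**Proposition 1.** *Fix the profiles, an integer $\overline m$, and $\varepsilon>0$. There are trigonometric polynomials $\varphi_A,\varphi_B$ such that the following holds for every large $W$, all $n\ge n_0(W)$, and $1\le L\le n^{1/5}$.*

*(a) At every regular point, $|\kappa-1|\le0.1$, $|\omega-1|\le0.1$ and $X_l\ge\frac34\min\psi_l$.*

*(b) There is a regular point $z^0\in\mathcal D(\beta)$ with $y=1/4$, $p_A=p_B=\beta$ and $|p_j-1|\le\frac12W^{-1/2}$.*

*(c) Consider a step of order $m\le\overline m$, with $\gamma\in[0,\overline\gamma]$, from a regular point of phase $t$. The coefficients of $r_l(\tau)-r_m[\psi_l](t,\tau)$ are at most $\varepsilon$ in absolute value. If $0\le\tau\le1$, the phase increases by an amount between $\tau/2$ and $2\tau$, and*

$$|p_j(\theta)-1|\le|p_j-1|+C\lambda_j^2\,\tau^{m+1},\qquad\lambda_j=\frac1{1+|t_j-t|}+h .\tag{15}$$

*Here $C$ depends only on $\overline m$ and $\overline\gamma$.*

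*Proof.* Approximate $\psi_l$ in the $C^{\overline m}$ norm by a trigonometric polynomial $\Phi_l$. We require that $\Phi_l\ge0.9\min\psi_l$, and that the coefficients of $r_m[\Phi_l]-r_m[\psi_l]$ be at most $\varepsilon/2$ in absolute value for $m\le\overline m$. Convolution with the Poisson kernel multiplies a harmonic of frequency $k$ by $\exp(-|k|)\neq0$. Hence there is a trigonometric polynomial $\varphi_l$ such that

$$\Phi_l(t)=\Phi_l(t;1),\qquad\text{where}\quad\Phi_l(t;\omega)=\frac1\pi\int_{\mathbb R}\frac{\varphi_l(t+u)}{u^2+\omega}\,du .$$

In this proof, $o(1)$ denotes a quantity that tends to zero when first $n\to\infty$ and then $W\to\infty$, uniformly in $L$, $\gamma$ and the regular point.

We shall replace sums $W^{-1}\sum_jF_j$, with $F_j=O(1/(1+d_j^2))$, by integrals. This is justified as follows. By (9), the terms with $|t_j-t|\ge T$ contribute $O(1/T)+o(1)$. By (14), the $t_j$ fill the interval $[t-T,t+T]$ with mesh $1/W$, and there $d_j=t_j-t+o(1)$.

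**Proof of (a).** By (7), and since $\mu/(hy)^2=\kappa/(\pi W)$,

$$\xi_j=\frac{\kappa p_j}{\pi Wk_j},\qquad k_j=d_j^2+\omega-\frac{\kappa}{\pi W}\sum_l\varphi_{lj}\frac{p_l}{X_l}=d_j^2+\omega+O(1/W).\tag{16}$$

It follows from (9) that $h\sum_j|d_j|\xi_j=O(h(L+\log n))=o(1)$. By (10), $\kappa=1+o(1)$. The constraint $\sum_j\xi_j=1$ gives $\kappa/\sqrt\omega=1+o(1)$, so $\omega=1+o(1)$. Finally $X_l=\sum_j\varphi_{lj}\xi_j=\Phi_l(t)+o(1)$.

**Proof of (b).** Take $y=1/4$, $\omega=1$ and $\xi_j=Z^{-1}(1+d_j^2)^{-1}$, where $Z$ normalizes the sum to one. For large $n$ we have $Z=\pi W(1+O(1/W))$. The constraints determine equal ballast variables and $X_l=\Phi_l(t)+o(1)>0$. The gap

$$n\mu=(hy)^2(J+1)/Z+2y^2\Big(1-h\sum_jd_j\xi_j\Big)$$

does not depend on the $S_l$, and it gives $\kappa=1+O(h(L+\log n))$. Set $S_l=\beta\mu/X_l$. Then $p_l=\beta$, and (16) gives $p_j=1+O(1/W)$.

**Proof of (c).** Write the dual variables on the curve $\tilde z$ as

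$$\tilde y=y(1-hq),\qquad\tilde\zeta=(hy)^2\tilde\omega,\qquad\tilde S_l=\mu\nu_l .$$

Put $P_i(\tau)=(1-\theta)p_i+\gamma\theta=p_i+O(h)$. Then

$$\tilde\xi_j=\frac{\kappa P_j(\tau)}{\pi W\tilde k_j},\qquad\tilde k_j=(d_j-q)^2+\tilde\omega-\frac\kappa{\pi W}\sum_l\varphi_{lj}\nu_l .$$

Let $M=\sum_jd_j\xi_j$ and $\tilde M=\sum_jd_j\tilde\xi_j$, and let $p_w$ be the common ballast product. The four unknowns $\tilde\omega,q,\nu_A,\nu_B$ satisfy

$$\sum_j\tilde\xi_j=1,\qquad\frac1h\left(1-\frac{(1-hq)(1-h\tilde M)}{1-hM}\right)=\frac{2\tau(1-\gamma/p_w)}{1-\gamma},\qquad\nu_l\sum_j\varphi_{lj}\tilde\xi_j=P_l(\tau).\tag{17}$$

The second equation comes from dividing the equation for $\tilde y\sum_i\tilde w_i$ by its value at $\tau=0$.

Consider (17) on the complex polydisc

$$|\tau|\le1,\qquad|q|\le\tfrac14,\qquad|\tilde\omega-1|\le\tfrac14,\qquad|\nu_l-p_l/\Phi_l(t)|\le1 .$$

There $|\tilde k_j|\ge c(1+d_j^2)$, so all the expressions are holomorphic. In $\tilde M-M$, replacing $P_j(\tau)$ by $p_j$ causes an error $O(h(L+\log n))$. Also $d_j(1/\tilde k_j-1/k_j)=O(1/(1+d_j^2))$. Therefore

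$$\tilde M-M=\frac1\pi\int_{\mathbb R}\Big(\frac u{(u-q)^2+\tilde\omega}-\frac u{u^2+1}\Big)du+o(1)=\frac q{\sqrt{\tilde\omega}}+o(1).$$

Since $hM=o(1)$, system (17) differs by $o(1)$, uniformly on the polydisc, from

$$\frac1{\sqrt{\tilde\omega}}=1,\qquad q+\frac q{\sqrt{\tilde\omega}}=2\tau,\qquad\nu_l\,\Phi_l(t+q;\tilde\omega)=p_l .\tag{18}$$

By Cauchy's estimates, the derivatives of any fixed order of the two systems also differ by $o(1)$ near the center. By the proof of (a), the regular point is a solution of (17) at distance $o(1)$ from the center.

At the center, the Jacobian of (18) with respect to $(\tilde\omega,q,\nu_A,\nu_B)$ is triangular, with diagonal $-\frac12,\,2,\,\Phi_A(t),\,\Phi_B(t)$. The Taylor coefficients of an implicit function are polynomials in the derivatives of the system and the entries of the inverse Jacobian. Hence the Taylor coefficients at $\tau=0$, through order $\overline m$, of

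$$\tilde\omega,\quad q,\quad\tilde X_l,\quad\nu_l$$

differ by $o(1)$ from those of

$$1,\quad\tau,\quad\Phi_l(t+\tau),\quad p_l/\Phi_l(t+\tau),$$

respectively. This proves the assertions about $r_l$ and about the phase.

It also shows that the coefficients of orders $1,\dots,\overline m$ of $\tilde\eta_j/\eta_j=\tilde k_j/k_j$ are at most $C/(1+|d_j|)$ in absolute value. By (8), these coefficients and those of $\tilde\xi_j/\xi_j=(P_j(\tau)/p_j)(k_j/\tilde k_j)$ are bounded by $C\lambda_j$. Thus $|r_j|\le C\lambda_j^2\tau^{m+1}$, and (15) follows from (4). ∎

From now on $\mu_0$ is the normalized gap of the point $z^0$ in (b).

**Corollary 1.** *An arc that starts at a regular point with $\mu\le\mu_0$ remains regular as long as (13) holds and $\mu\ge\exp(-L-1)\mu_0$.*

*Proof.* The ballast variables remain equal by symmetry. No variable can vanish, because all products remain positive. At a regular point of the arc, part (a) and the identity $y^2=n\mu/(2\kappa)$ show that all inequalities in (14) are strict. The assertion follows by continuity. ∎

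## 6. The exact iteration complexity

If a profile is affine and decreasing near $t$, with $\alpha=-\psi'(t)/\psi(t)>0$, then

$$r_m[\psi](t,\tau)=(1-\alpha\tau)\sum_{k=0}^m(\alpha\tau)^k-1=-(\alpha\tau)^{m+1}.\tag{19}$$

Such a sentinel is pushed toward the boundary of $\mathcal D(\beta)$ by steps of every order. A periodic profile cannot decrease forever, so the two sentinels take turns. The main task is to show that the iterates do not leave the vicinity of the boundary when the roles change.

**Theorem 2.** *Fix $\beta,\underline\gamma,\overline\gamma$ and the orders $m_c,m_p$, and define $\upsilon$ by (1). There is $c>0$ with the following property. For all large $n$ and $1\le L\le n^{1/5}$, there are an LP with $n$ variables and four equality constraints, and a point $z^0\in\mathcal D(\beta)$, from which Algorithm CP needs at least $cn^{1/2+\upsilon}L$ iterations to reduce the duality gap by the factor $\exp(-L)$. This holds for every admissible choice of the centering parameters.*

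*The same statement holds for Algorithm LS of fixed order $m$, with $\upsilon=1/(2m)$.*

*Proof.* We treat the two algorithms together. For Algorithm LS put $m_c=m_p=m$ and omit the corrector. The predictor of CP and the step of LS are both called *boundary steps*. Let

$$m=\max\{m_c,m_p\},\qquad g=h^{(m_c+1)/m_c},\qquad\varrho=g^{1/(m+1)}=h^{2\upsilon}.$$

Then $\varrho^m\le h$, with equality for Algorithm LS.

Choose a smooth positive function $\psi$ of period $10$ that is affine with negative slope on $[-1,6]$ and constant on $[7,8]$. Apply Proposition 1 with $\psi_A=\psi$, $\psi_B=\psi(\cdot-5)$ and $\overline m=m$, and start from its point $z^0$. We follow the algorithm up to the first iterate with $\mu\le\exp(-L)\mu_0$.

We shall choose, in this order, a large $\Lambda$, a small $\varepsilon$, a large $W$ and a large $n$. The constants $c,C,C_1,C_2$ below do not depend on these choices. We take $W^{-1/2}<(1-\beta)/2$, so that at regular points all products other than $p_A,p_B$ exceed $(1+\beta)/2$.

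Call $\sigma_l=p_l-\beta$ the *margin* of a sentinel. The *cost* of a step of order $m'$ is $E=\tau^{m'+1}$. For an iteration, $E$ denotes the sum of the costs of its steps and $T$ the sum of their lengths $\tau$.

*Round $i$* consists of the iterations that begin with phase in $[5i,5i+5)$. One of the profiles is affine on $[5i-1,5i+6]$, and the other is constant on $[5i+2,5i+3]$. In each round we name the sentinels so that the first is $A$ and the second is $B$. The names are thus exchanged from one round to the next. We prove by induction that every round begins with

$$\sigma_A\le\Lambda\varrho^m,\qquad\sigma_B\le C_1\varrho^m .\tag{20}$$

This holds at $z^0$, where both margins vanish.

**Analysis of one iteration.** We work under the provisional assumption that the margins at the beginning of each step are $O(\Lambda h)$, and that the point is regular with $|p_j-1|\le\frac34W^{-1/2}$. We verify below that this assumption propagates.

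By Proposition 1(c), the polynomial $X_A(\theta)/X_A$ is close to $1-\alpha\tau$ coefficient by coefficient (see the last part of its proof). Here $\alpha$ is bounded away from zero. Hence $X_A(\theta)$ becomes negative before $\tau$ reaches some constant, and this constant bounds the range of both line searches.

The centering term $\gamma\theta(1-p_l)$ in (4) vanishes for a predictor. For the other steps it lies between $ch\tau$ and $Ch\tau$. By Young's inequality, $h\tau$ is at most an arbitrarily small multiple of $\tau^{m_c+1}$ plus a multiple of $g$. Thus (4), (19) and Proposition 1(c) show that the changes of the margins in a step satisfy

$$\Delta\sigma_A\le-cE+Cg,\qquad|\Delta\sigma_l|\le C(E+g)\quad(l=A,B).\tag{21}$$

Each step ends in $\mathcal D(\beta)$, so $E\le C(\sigma_A+g)$. In particular $\tau\to0$ uniformly as $n\to\infty$. By (15) and Corollary 1 the arc is regular. Therefore a boundary step ends with a zero margin, and every iteration begins with one. We claim that

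$$r_l(\tau)\le-cg\quad\text{if a boundary step ends with }\sigma_l=0,\tag{22}$$

$$T\ge c\varrho\quad\text{in every iteration.}\tag{23}$$

For Algorithm LS we have $\tau>0$, since the centering term dominates for small $\tau$. If the step ends with $\sigma_l=0$, then (4) gives $r_l(\tau)\le-ch\tau$. As $|r_l(\tau)|\le C\tau^{m+1}$, we get $\tau\ge ch^{1/m}$, and both claims follow.

For Algorithm CP, a trial corrector whose length is a small multiple of $h^{1/m_c}$ raises both margins by at least $cg$. So both margins are at least $cg$ after the optimal corrector. This gives (22), and hence a predictor length $\tau_p\ge cg^{1/(m_p+1)}$. The corrector has raised a zero margin to at least $cg$, so its length satisfies $h\tau_c+\tau_c^{m_c+1}\ge cg$. Thus $\tau_c\ge cg^{1/(m_c+1)}$, and (23) follows.

**The cost of a round.** By (23), a round has at most $C/\varrho$ iterations. The terms $Cg$ in (21) therefore add up to at most $C\varrho^m$. Summing (21) over any initial part of a round and using (20), we obtain

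$$\sum E\le C\Lambda\varrho^m,\qquad\sigma_A\le(\Lambda+C)\varrho^m,\qquad\sigma_B\le C\Lambda\varrho^m .\tag{24}$$

There are $O(L/h)$ rounds. For a fixed node $j$, the sum over the rounds of the largest value of $\lambda_j^2$ in each round is at most $C(1+hL)\le C$. By (15) and (24),

$$|p_j-1|\le\tfrac12W^{-1/2}+C\Lambda h\le\tfrac34W^{-1/2}.$$

Together with (24) and Corollary 1, this carries the provisional assumption from each step to the next.

**The margin of $A$ vanishes during the round.** We show that in every round that is completed, some iteration begins with $\sigma_A=0$. In the first round this happens at $z^0$.

Suppose it fails in a later round. Then the iterations that begin with phase in $[5i+2,5i+2.5]$ all end with $\sigma_B=0$. The profile of $B$ is constant where their steps begin, so $|r_B(\tau)|\le C\varepsilon\tau^{m_p+1}$ in the boundary step. By (22), each of these iterations has $E\ge cg/\varepsilon$. Since also $E\ge cT^{m+1}$,

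$$E=E^{1/(m+1)}E^{m/(m+1)}\ge cT\,(g/\varepsilon)^{m/(m+1)}\ge cT\varrho^m/\sqrt\varepsilon .$$

Their lengths $T$ add up to at least a positive constant. Hence $\sum E\ge c\varrho^m/\sqrt\varepsilon$. This contradicts (24) if $\varepsilon$ is small in terms of $\Lambda$.

**The transfer of margin from $A$ to $B$.** Let $z^*$ be the first iterate of the round with $\sigma_A=0$. We claim that at $z^*$

$$\sigma_B\le\Big(\frac{C_2}{1+C_2}+C\varepsilon\Big)\Lambda\varrho^m+C\varrho^m .\tag{25}$$

If $z^*$ begins the round, this follows from (20). Otherwise the iteration leading to $z^*$ begins with $\sigma_A>0$ and $\sigma_B=0$. We bound the gain of $B$ in each of its steps.

Let $\overline\sigma_A,\overline\sigma_B$ be the margins after the corrector, if there is one. By (4) and (19), the derivative of $p_A$ with respect to $\tau$ along the corrector is at most $Ch-c\tau^{m_c}$. If this bound is nonnegative at $\tau_c$, then $\tau_c\le Ch^{1/m_c}$, and $\overline\sigma_B\le Cg$ by (21). If it is negative, then $\overline\sigma_B\le\overline\sigma_A$, because otherwise a slightly shorter step would increase the smallest product. In this case (21) gives

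$$\overline\sigma_B\le C_2(\sigma_A-\overline\sigma_A)+Cg\le C_2(\sigma_A-\overline\sigma_B)+Cg .$$

In both cases $\overline\sigma_B\le\frac{C_2}{1+C_2}\sigma_A+Cg$.

Now consider the boundary step. Let $\ell(t)$ be the coefficient of $\tau^{m_p+1}$ in $r_{m_p}[\psi_B](t,\tau)$. The function $\ell$ is Lipschitz, and in any boundary step

$$r_B(\tau)=\tau^{m_p+1}\big(\ell(t)+O(\varepsilon+\tau)\big).$$

The preceding boundary step ended with $\sigma_B=0$, so it had $r_B<0$ by (22). For large $n$ all steps are shorter than $\varepsilon$. Hence $\ell(t)\le C\varepsilon$ at the beginning of that step, and also at the beginning of the present one. By (4) and (24), the present boundary step increases $\sigma_B$ by at most $C\varepsilon\Lambda\varrho^m$, apart from the centering term. That term occurs only in Algorithm LS, where it is at most $Ch=C\varrho^m$. This proves (25).

**Completion of the induction.** Sum (21) from $z^*$ to the end of the round. Since $\sigma_A=0$ at $z^*$, the remaining cost is at most $C\varrho^m$. The round ends with $\sigma_A\le C_1\varrho^m$, where $C_1$ depends only on the constants in (21) and (23). Also $\sigma_B$ increases by at most $C\varrho^m$ after $z^*$. By (25), the round ends with $\sigma_B\le\Lambda\varrho^m$ if $\Lambda$ is large and $\varepsilon$ is small. After the names are exchanged, this is (20) for the next round.

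**Counting the iterations.** Consider a round, other than the first and the last, with $k$ iterations. We have $\sum T\ge c$, while (24) gives $\sum T^{m+1}\le C\Lambda\varrho^m$. By Hölder's inequality,

$$k^m\ge\frac{(\sum T)^{m+1}}{\sum T^{m+1}}\ge\frac c{\Lambda\varrho^m}.$$

By Proposition 1(a), reducing $\mu$ by the factor $\exp(-L)$ advances the phase by at least $L/(3h)$. Hence there are at least $cL/h$ such rounds. The number of iterations is at least

$$c\Lambda^{-1/m}\frac{L}{h\varrho}=c\Lambda^{-1/m}\Big(\frac n{2\pi W}\Big)^{1/2+\upsilon}L .$$

Since $\Lambda$ and $W$ do not depend on $n$ or $L$, the theorem follows. ∎

## 7. The role of the line search

The proof of Theorem 2 uses the particular line searches of the two algorithms. For odd orders the same exponent is forced on every line search. This includes the discrete procedures of Algorithm 2 in [12], which may jump over infeasible parts of an arc.

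**Theorem 3.** *Fix $\beta,\overline\gamma\in(0,1)$ and odd integers $m_c,m_p$, and define $\upsilon$ by (1). There is $c>0$ such that, for all large $n$, some LP with $n$ variables and four equality constraints has a point $z^0\in\mathcal D(\beta)$ with the following property. Consider any sequence of steps from $z^0$ with iterates in $\mathcal D(\beta)$, each step being either of order $m_c$ with $\gamma\in[0,\overline\gamma]$, or of order $m_p$ with $\gamma=0$. Then at least $cn^{1/2+\upsilon}$ steps are needed to halve the duality gap.*

*Proof.* Let $m'\in\{m_c,m_p\}$, and let $F$ be the Taylor polynomial of degree $m'$ of the exponential function. Since $m'$ is odd,

$$\frac d{du}\big(F(u)F(-u)\big)=-\frac{u^{m'}}{m'!}\big(F(u)+F(-u)\big).$$

Therefore $F(u)F(-u)-1\le-c(u^{m'+1}+u^{2m'})$ for all real $u$.

Take the profiles $\psi_l=\exp(K\chi_l)$, with $\chi_A=\cos$ and $\chi_B=\sin$. The $k$th Taylor coefficient of $\psi_l^{\pm1}$, divided by the value of this function, is $(\pm K\chi_l')^k/k!+O(K^{k-1})$. Thus

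$$r_{m'}[\psi_l](t,\tau)=F(K\chi_l'\tau)F(-K\chi_l'\tau)-1+O(1/K)\big((K\tau)^{m'+1}+(K\tau)^{2m'}\big).$$

At every phase one of $|\chi_A'|,|\chi_B'|$ is at least $1/\sqrt2$. Fix a large $K$, and apply Proposition 1 with $L=1$ and a small $\varepsilon$. Then every step of order $m'$ from a regular point satisfies

$$r_A(\tau)+r_B(\tau)\le-c\tau^{m'+1}\qquad\text{for all }\tau\ge0 .$$

Define $m,g,\varrho$ and the cost $E$ as in the proof of Theorem 2, and let $V=\log(p_Ap_B/\beta^2)$. Then $V=0$ at $z^0$, and $V\ge0$ at every iterate. A step that ends in $\mathcal D(\beta)$ has $0<1-2h\tau\le1$. If it starts at a regular point, then (4) gives

$$\Delta V\le\frac{C\gamma h\tau-c\tau^{m'+1}}{1-2h\tau}\le-cE+Cg .$$

For the last inequality, note that the numerator is at most $-cE$ unless $\gamma>0$ and $\tau\le Ch^{1/m_c}$.

Let $k\le\delta/(h\varrho)$, where $\delta$ is small in terms of $W$ and the other constants. As long as the iterates are regular, the first $k$ steps satisfy

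$$V+c\sum E\le Ckg\le C\delta .$$

In particular all these steps are short, and Hölder's inequality gives

$$\sum\tau\le k^{m/(m+1)}\Big(\sum E\Big)^{1/(m+1)}\le Ck\varrho\le C\delta/h .$$

It follows that $\mu\ge\exp(-C\delta)\mu_0>\mu_0/2$. By (4) and (15), the inequalities (13) hold along the arcs. Corollary 1 and induction on $k$ show that the iterates are indeed regular. Hence more than $\delta/(h\varrho)=\delta\,(n/(2\pi W))^{1/2+\upsilon}$ steps are needed. ∎

The parity assumption cannot be dropped. For even $m$ the leading term of the remainder is a derivative along the path, so its contributions nearly telescope when the step-length is constant. Absorbing such a term into a modified variable is a familiar device in numerical integration [4].

**Theorem 4.** *Fix $\beta,\gamma\in(0,1)$ and an even order $m$. For every monotone HLCP, every $z^0\in\mathcal D(\beta)$ and every $L\ge1$, the duality gap can be reduced by the factor $\exp(-L)$ in $O(n^{1/2+1/(2m+2)}L)$ steps of order $m$ with centering parameter $\gamma$. All iterates lie in $\mathcal D(\beta)$, and only the two step-lengths*

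$$\theta'=\delta n^{-\frac12-\frac1{2m}},\qquad\theta=\delta n^{-\frac12-\frac1{2m+2}}$$

*are used, where $\delta>0$ depends only on $\beta,\gamma,m$.*

*Proof.* A strictly feasible point is determined by $P=xs$, and depends analytically on it [6]. At $z\in\mathcal D(\beta)$ we use the norm $\|a\|_z=\|a/\sqrt{\mu P}\|_2$. Until the final count, the constants in $O(\cdot)$ do not depend on $\delta$.

**Bounds on derivatives.** For a feasible displacement $(u,v)$ put $\bar u=su/\sqrt{\mu P}$, $\bar v=xv/\sqrt{\mu P}$ and $f=\bar u+\bar v$. By monotonicity, $\bar u$ and $\bar v$ are linear functions of $f$ of norm at most one. The equation $(x+u)(s+v)=P'$ becomes

$$f+\bar u\bar v/\sqrt p=(P'-P)/\sqrt{\mu P}.$$

For complex $P'$ with $\|P'-P\|_z\le\sqrt\beta/8$, the contraction principle solves this equation in the ball $\|f\|_2\le\sqrt\beta/4$. The solution is holomorphic in $P'$, and $|u_i/x_i|,|v_i/s_i|\le1/4$. By Cauchy's estimates, for $\|P'-P\|_z\le\sqrt\beta/16$, the derivative of $x_i$ in directions $a^1,\dots,a^k$ is $O(x_i\prod_\nu\|a^\nu\|_z)$. The same holds for $s_i$.

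**A corrected vector of products.** Let $\partial_a$ denote differentiation with respect to $P$ in a fixed direction $a$, and define

$$\Gamma(P,a)=\frac1{(m+1)!}\sum_{k=0}^m(-1)^k\,\partial_a^kx\;\partial_a^{m-k}s .$$

Take $a=\theta(\gamma\mu e-P)$ and $\rho=\sqrt n\,\theta$, so that $\|a\|_z=O(\rho)$. Since $m$ is even, the derivative of the sum telescopes. By (2),

$$\partial_a\Gamma(P,a)=\frac{x\,\partial_a^{m+1}s+s\,\partial_a^{m+1}x}{(m+1)!}=-\theta^{m+1}\sum_{k=1}^mu^kv^{m+1-k}.$$

Mark the quantities after a step of length $\theta$ by a superscript $+$. From (3) and (5),

$$P^+=P+a-\partial_a\Gamma(P,a)+O(\rho^{m+2})P,\qquad\|P^+-P-a\|_z=O(\rho^{m+1}),$$

$$\mu^+=\big(1-(1-\gamma)\theta+O(\theta\rho^m)\big)\mu,\qquad\|a^+-a\|_z=O(\theta\rho).$$

The function $\Gamma$ is a homogeneous polynomial of degree $m$ in $a$. The bounds on derivatives therefore give

$$\Gamma(P^+,a^+)=\Gamma(P,a)+\partial_a\Gamma(P,a)+O(\rho^{m+2}+\theta\rho^m)P .$$

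Put $Y=P+\Gamma(P,a)$. There is a constant $C_0$ such that $|Y/P-e|\le C_0\rho^me$, both before and after the step. The terms $\partial_a\Gamma$ cancel in $Y^+$. Since $\rho^{m+2}=\delta^{m+1}\theta$ and $\rho\le\delta$, we obtain

$$Y^+\ge(1-\theta-C\delta\theta)Y+\gamma\theta\mu e,\qquad\mu^+\le(1-(1-\gamma)\theta+C\delta\theta)\mu .$$

Let $\beta_1=\beta(1+C_0\rho^m)$. For small $\delta$ we have $\beta_1\le(1+\beta)/2$, and $Y\ge\beta_1\mu e$ implies

$$Y^+-\beta_1\mu^+e\ge\theta\mu\big(\gamma(1-\beta_1)-2C\delta\big)e\ge0 .$$

Hence $P^+\ge\beta\mu^+e$. Also $z^+>0$, because the relative changes of the variables are $O(\rho)$. Thus, once $Y\ge\beta_1\mu e$, steps of length $\theta$ can be taken indefinitely in $\mathcal D(\beta)$. Each reduces $\mu$ at least by the factor $1-(1-\gamma)\theta/2$.

**The initial steps.** The condition $Y\ge\beta_1\mu e$ holds as soon as $\min_ip_i\ge\beta+C\rho^m$. Until then we use steps of length $\theta'$, for which $(\sqrt n\,\theta')^{m+1}=\delta^m\theta'$. By (3) and (5), each of them decreases $\mu$ and raises $\min_ip_i$ by at least $c\theta'$. Their number is

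$$O(1+\rho^m/\theta')=O\big(n^{\frac1{2m}+\frac1{2m+2}}\big)=O(\sqrt n).$$

After them, $O(L/\theta)$ steps suffice. ∎

## 8. Conclusions

For fixed orders, and centering parameters bounded away from one, the loss of efficiency of Taylor steps in the $\mathcal N_\infty^-$ neighborhood is a property of the methods themselves. In the range $1\le L\le n^{1/5}$, the worst case iteration count is $\Theta(nL)$ for the classical long-step method, $\Theta(n^{1/2+1/(2m)}L)$ for its version of order $m$, and $\Theta(n^{1/2+\upsilon}L)$ for Algorithm 1 of [12]. For odd orders no line search lowers the exponent of $n$. For even orders, taking the longest step is worse than taking steps of prescribed length, in the worst case, by a power of $n$.

Three questions remain open. The starting points in Theorems 2 and 3 lie on the boundary of the neighborhood, and we have treated a central starting point only for first order methods. Our constants depend on the orders, so we have not shown that the logarithmic order used in [12] is the least that gives $O(\sqrt nL)$. Finally, we do not know whether the exponent in Theorem 4 is the best possible for even orders.
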